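\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}

\title{A Short Proof of the MSE Bound for Clustered Switchback Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an experiment in which treatments spill over to neighbors in a graph and carry over in time through hidden, rapidly mixing Markov chains. Jia, Kallus and Yu bounded the mean squared error (MSE) of a truncated Horvitz-Thompson estimator in this model under a clustered switchback design. We give a short, self-contained proof of their theorem, constants included. We compare each outcome with its mean under a \emph{backfilled} assignment, in which the treatments of one round are copied to all earlier rounds. One pointwise estimate of the difference controls both the bias and the long-range covariances. The resulting bound is slightly sharper than the original, and it does not require the truncation radius to be at least the mixing time.
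\end{abstract}

\noindent\textbf{Keywords:} Switchback Experiments, Interference, Horvitz-Thompson Estimator, Rapid Mixing

\section{Introduction}

Online platforms use randomized experiments to predict the effect of launching a policy for everyone. Interference complicates this task, since an outcome may respond to the treatments of other individuals and to treatments given in the past. Randomizing whole clusters limits the first effect \cite{UKBK}, and holding the treatment fixed over blocks of time limits the second \cite{BSZ,HW22}. A \emph{clustered switchback} design does both.

Jia, Kallus and Yu \cite{JKY} analyzed this design when each individual carries an unobserved, non-stationary Markov chain. Their main theorem bounds the MSE of a truncated Horvitz-Thompson (HT) estimator by an exponentially small term plus the product of a temporal factor and a spatial factor. The difficult step is to bound the covariance of two terms of the estimator that are far apart in time. They condition on both exposure events, convert a total variation bound into a bound on the conditional covariance, and then correct for the shift in the means caused by the conditioning. We show that these steps can be avoided.

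\subsection{Our Contributions}

We prove Theorem~1 of \cite{JKY} from one elementary lemma. Choose a round $u\le t$, and pretend that the treatments of round $u$ had been in force from the start. By rapid mixing, this changes the predicted outcome at time $t$ by at most $e^{-(t-u)/\tm}$. We use this fact twice. Below, $r$ is the truncation radius and $\ell$ is the block length.
\begin{enumerate}
\item \textbf{Bias.} For $u=t-r$, the backfilled HT term is exactly unbiased.
\item \textbf{Variance.} For $u=s+\ell\le t-r$, the backfilled HT term is exactly uncorrelated with every term at time $s$. Subtracting it leaves the covariance unchanged, so the Cauchy-Schwarz bound used for nearby pairs also handles distant pairs.
\end{enumerate}
The proof in \cite{JKY}, which is the only earlier one we know of, uses seven lemmas. Table~\ref{tab} shows what replaces them. Our proof never conditions on an exposure event, and it needs no covariance inequality for mixing variables. It also bypasses two of those lemmas that do not hold as stated (Remark~\ref{rem:shift}).

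\begin{table}[h]
\centering\small
\begin{tabular}{lll}
Step & In \cite{JKY} & Here\\ \midrule
Forgetting the past & Lemma 2 & Lemma~\ref{lem}\\
Bias & Lemma 3 & Lemma~\ref{lem} with $u=t-r$\\
Distant individuals & Lemma 1 & disjoint coins, as in \cite{JKY}\\
Nearby rounds & Lemma 4 & Cauchy-Schwarz, inequality \eqref{eq:cs}\\
Distant rounds & Lemmas 5, 6 and 7 & the same inequality, after identity \eqref{eq:key}
\end{tabular}
\caption{\textbf{The Two Proofs, Step by Step.}}
\label{tab}
\end{table}

\subsection{Related Work}

\noindent\textbf{Spatio-temporal Interference.}
The model, design, estimator and theorem are due to \cite{JKY}. From their proof we keep the split into bias and variance, the iterated total variation contraction, the dependence graph, and the use of Cauchy-Schwarz at short lags. Jia, Frazier, Kallus and Yu \cite{JFKY} allow the graph to change over time. Their variance bound scales with the inverse square of the smallest exposure probability, so it does not recover the theorem considered here.

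\medskip\noindent\textbf{Markovian Carryover.}
Hu and Wager \cite{HW22} study switchbacks for a single system under the same mixing condition. In \cite{HW23} they analyze truncated importance weights for partially observed Markov decision processes, and obtain an MSE bound of a similar shape for independent stationary trajectories. Johari, Peng and Xing \cite{JPX} treat a different truncated estimator in a single non-stationary system.

\medskip\noindent\textbf{Weak Dependence.}
Bounding a covariance by replacing one variable with a function of recent independent inputs is a classical device. It underlies near-epoch dependence \cite{Ibr,McL} and $L^p$-$m$-approximability \cite{HK}, and Leung \cite{Leu} uses this kind of approximation for spatial interference. Our contribution is to choose an approximation for this model that is also exactly unbiased, so that one estimate serves the whole proof.

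\section{Model Setup and Experimental Design}

We recall the setting of \cite{JKY}. There is a set $U$ of $N$ individuals, observed in rounds $1,\dots,T$. An assignment $W\in\{0,1\}^{U\times[T]}$ is drawn before the experiment starts. We write $W_t$ for its $t$-th column.

\subsection{Spatial Interference and Markovian Dynamics}

Let $\N(i)$ consist of $i$ and its neighbors in a given interference graph on $U$. Individual $i$ has hidden states $S_{i0},\dots,S_{iT}$, and $S$ denotes the array of all states.

\begin{assumption}[Outcomes]
We observe $Y_{it}=\mu_{it}(S_{it},W_{\N(i),t})+\epsilon_{it}$, where $\mu_{it}$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $v,v'\in U\times[T]$, we have $\E[\epsilon_v\mid S,W]=0$ and $\E[\epsilon_v\epsilon_{v'}\mid S,W]\le\sigma^2\,\mathbf 1(v=v')$.
\end{assumption}

\begin{assumption}[Transitions]\label{as:markov}
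Given $W=w$, the sequences $(S_{it})_{t\ge0}$, $i\in U$, are independent Markov chains whose initial laws do not depend on $w$. The kernel $P^w_{it}$ that takes $S_{i,t-1}$ to $S_{it}$ depends on $w$ only through the treatments of $\N(i)$ in rounds $t-1$ and $t$ (round $1$ alone if $t=1$).
\end{assumption}

In \cite{JKY}, a transition is indexed sometimes by the earlier of these two rounds and sometimes by the later one. Our formulation covers both conventions. Remark~\ref{rem:init} discusses the initial states.

\begin{assumption}[Rapid Mixing]\label{as:mix}
Let $\rho=e^{-1/\tm}$, where $\tm>0$. Every kernel $P=P_{it}^w$ satisfies $d_{\rm TV}(fP,f'P)\le\rho\, d_{\rm TV}(f,f')$ for all laws $f,f'$. Here $d_{\rm TV}(f,f')=\sup_A|f(A)-f'(A)|$.
\end{assumption}

\subsection{GATE Estimand}

Let $m_{it}(w)=\E[Y_{it}\mid W=w]$, which is the mean of $\mu_{it}(S_{it},w_{\N(i),t})$ when the chain runs under $w$. By Assumption~\ref{as:markov},
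\begin{equation}\label{eq:local}
m_{it}(w)\text{ depends only on the entries of $w$ in }\N(i)\times[1,t].
\end{equation}

\begin{definition}[Global Average Treatment Effect]
Set $\Delta_{it}=m_{it}(\mathbf 1)-m_{it}(\mathbf 0)$ and $\Delta=\frac1{NT}\sum_{i,t}\Delta_{it}$.
\end{definition}

\subsection{Bernoulli Clustered Switchback Design}

\begin{definition}[Design]
Fix a partition $\Pi$ of $U$ into clusters. Cut $[T]$ into consecutive blocks of integer length $\ell\ge1$, the last of which may be shorter. Each pair of a cluster $C$ and a block $B$ receives an independent fair coin, and all entries of $W$ in $C\times B$ equal that coin.
\end{definition}

\subsection{Time Truncated Horvitz-Thompson Estimator}

\begin{definition}[Estimator]
Fix an integer $r\ge1$. For $a\in\{0,1\}$, let $X_{ita}$ indicate that $W$ equals $a$ throughout $\N(i)\times[\max(1,t-r),\,t]$, and let $p_{ita}=\E X_{ita}>0$. The truncated HT estimator is
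\[
\wh\Delta^r=\frac1{NT}\sum_{i,t}Z_{it}Y_{it},\qquad\text{where}\quad Z_{it}=\frac{X_{it1}}{p_{it1}}-\frac{X_{it0}}{p_{it0}}.
\]
\end{definition}

Write $p_i=\min_{t,a}p_{ita}$. Since $X_{it0}X_{it1}=0$, the weights satisfy
\begin{equation}\label{eq:moments}
\E|Z_{it}|=2,\qquad \E Z_{it}^2=\frac1{p_{it1}}+\frac1{p_{it0}}\le\frac2{p_i}.
\end{equation}

\subsection{Dependence Graph}

\begin{definition}[Dependence Graph]
Write $i\sim j$ if some cluster meets both $\N(i)$ and $\N(j)$. In particular $i\sim i$. Summing over ordered pairs, define the spatial factor
\[
Q=\frac1{N^2}\sum_{(i,j):\,i\sim j}\frac1{\sqrt{p_ip_j}}.
\]
\end{definition}

\section{Main Result}

\begin{theorem}[MSE Upper Bound]\label{thm}
Under Assumptions 1--4, for every clustering $\Pi$ and all integers $r,\ell\ge1$,
\begin{equation}\label{eq:main}
\MSE(\wh\Delta^r)\le4e^{-2r/\tm}+\frac{4(r+\ell+\tm+\sigma^2)}{T}\,Q.
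\end{equation}
In particular, if $r\ge\tm$, then
\begin{equation}\label{eq:jky}
\MSE(\wh\Delta^r)\le4e^{-2r/\tm}+8(1+\sigma^2)\,\frac{r+\ell}{T}\,Q.
\end{equation}
\end{theorem}

Inequality \eqref{eq:jky} is Theorem~1 of \cite{JKY}. It follows from \eqref{eq:main} because $r+\ell+\tm\le2(r+\ell)$ and $\sigma^2\le2\sigma^2(r+\ell)$. The MSE is the squared bias plus the variance, so \eqref{eq:main} is a consequence of the next two statements. We prove them in Appendices~\ref{app:bias} and~\ref{app:var}.

\begin{proposition}[Bias]\label{prop:bias}
$|\E\wh\Delta^r-\Delta|\le2e^{-r/\tm}$.
\end{proposition}

\begin{proposition}[Variance]\label{prop:var}
$\Var(\wh\Delta^r)\le4(r+\ell+\tm+\sigma^2)\,Q/T$.
\end{proposition}

\subsection{Comparison with the Original Analysis}

The two remarks below are not used in the proof.

\begin{remark}[The Rate of Covariance Decay]\label{rem:shift}
Our covariance bound at lag $k$ decays as $\rho^{k-\ell}$, whereas Lemma~7 of \cite{JKY} asserts the bound $8\rho^k$ for $k>r+\ell$. The shift by $\ell$ is necessary, because a coin keeps acting until its block ends.

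To see this, take $N=1$, no noise, and states in $\{0,1\}$. Set $S_{\ell+1}=W_\ell$. At each later step, keep the state with probability $\rho$ and otherwise reset it to $0$. Let $Y_1=W_1$ and $Y_t=S_tW_t$, where $t=k+1$. Then
\[
\Cov(Z_1Y_1,Z_tY_t)=\Cov(2W_1,\rho^{k-\ell}W_1)=\tfrac12\rho^{k-\ell},
\]
which exceeds $8\rho^k$ when $\ell>\tm\log16$. Similarly, Lemma~6 of \cite{JKY} asserts that outcome covariances decay conditionally on any assignment event. This fails for $Y_t=W_t$ given $W\in\{\mathbf 0,\mathbf 1\}$. Theorem~\ref{thm} shows that the final bound of \cite{JKY} is nevertheless correct.
\end{remark}

\begin{remark}[Initial States]\label{rem:init}
Assumption~\ref{as:markov} makes the initial states independent, which includes any deterministic start. The estimand in \cite{JKY} is defined for an arbitrary initial law, but their analysis also takes different individuals to be independent given $W$, as their Lemma~1 requires.

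Without this independence, \eqref{eq:jky} can fail. Take no edges, singleton clusters, no noise, and $T=r=\ell$. Start all chains at one common fair bit $\xi$, and use the keep-or-reset kernel of Remark~\ref{rem:shift}. Let $Y_{i1}=S_{i1}W_{i1}$, and let all later outcomes be $0$. Then $\E[\wh\Delta^r\mid\xi]=\rho\xi/r$, so the MSE is at least $\rho^2/(4r^2)$. The right side of \eqref{eq:jky} is $4\rho^{2r}+32/N$, which is smaller once $r$ and then $N$ are large.

For an arbitrary law of the initial vector $S_0$, it suffices to add $(\tm/T)^2$ to \eqref{eq:main}. Indeed, both propositions hold given $S_0$, so the only new term is $\Var(\E[\wh\Delta^r\mid S_0])$. By Assumption~\ref{as:mix} and \eqref{eq:moments}, this conditional mean ranges over an interval of length at most $\frac2T\sum_{t\ge1}\rho^t\le2\tm/T$.
\end{remark}

\appendix

\section{Bias Analysis}\label{app:bias}

Let $M_{it}=\mu_{it}(S_{it},W_{\N(i),t})\in[0,1]$ be the noiseless outcome, and let $H_{it}=Z_{it}M_{it}$. Let $\F_u$ be generated by the whole of $W$ and by all states up to time $u$. For $1\le u\le t$, define the \emph{backfilled} mean and its error by
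\[
\wt M_{it}^u=m_{it}(\underbrace{W_u,\dots,W_u}_{u\text{ columns}},W_{u+1},\dots,W_T),
\qquad
R_{it}^u=\E[M_{it}\mid\F_u]-\wt M_{it}^u.
\]

\begin{lemma}[Backfilling]\label{lem}
$|R_{it}^u|\le\rho^{\,t-u}$.
\end{lemma}

\begin{proof}
Fix $W=w$. Backfilling changes neither the function $g=\mu_{it}(\cdot,w_{\N(i),t})$ nor the product of kernels $K=P^w_{i,u+1}\cdots P^w_{it}$. By the Markov property, $R_{it}^u=\int g\,d(fK)-\int g\,d(f'K)$, where $f$ is the point mass at $S_{iu}$ and $f'$ is the law of that state under the backfilled assignment. Since $0\le g\le1$, Assumption~\ref{as:mix} gives $|R_{it}^u|\le d_{\rm TV}(fK,f'K)\le\rho^{\,t-u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Take $u=\max(1,t-r)$. If $X_{ita}=1$, then the backfilled assignment equals $a$ on all of $\N(i)\times[1,t]$, so $\wt M_{it}^u=m_{it}(a\mathbf 1)$ by \eqref{eq:local}. Hence $\E[Z_{it}\wt M_{it}^u]=\Delta_{it}$. As $\E[Z_{it}\epsilon_{it}]=0$, we obtain
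\[
\E[Z_{it}Y_{it}]-\Delta_{it}=\E[Z_{it}R_{it}^u].
\]
For $t\le r$ this is zero, because $\wt M^1_{it}=\E[M_{it}\mid W]$. For $t>r$ its absolute value is at most $\rho^r\,\E|Z_{it}|=2\rho^r$, by Lemma~\ref{lem} and \eqref{eq:moments}. Now average over $i$ and $t$.
\end{proof}

\section{Variance Analysis}\label{app:var}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
We have $NT\wh\Delta^r=\sum_vH_v+\sum_vZ_v\epsilon_v$, where $v$ ranges over $U\times[T]$. Given $(S,W)$, the first sum is fixed and the second has mean zero, so their variances add.

\medskip\noindent\textbf{Part I: The noiseless terms.}
Fix $i,j$ and $s\le t$. By \eqref{eq:local}, $\E[H_{js}\mid W]=Z_{js}m_{js}(W)$ involves only the coins that touch $\N(j)\times[1,s]$. Therefore
\begin{equation}\label{eq:coins}
H_{js}\text{ is uncorrelated with every function of the remaining coins.}
\end{equation}
If $i\not\sim j$, then $\E[H_{it}\mid W]$ is such a function, and $H_{js},H_{it}$ are independent given $W$. Thus $\Cov(H_{js},H_{it})=\Cov(H_{js},\E[H_{it}\mid W])=0$.

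Now let $i\sim j$. For any bounded random variable $\xi$, Cauchy-Schwarz and \eqref{eq:moments} give
\begin{equation}\label{eq:cs}
\Cov(H_{js},Z_{it}\xi)\le\|Z_{js}\|_2\,\|Z_{it}\|_2\,\|\xi\|_\infty\le\frac{2\|\xi\|_\infty}{\sqrt{p_ip_j}}.
\end{equation}
If $t-s<r+\ell$, we use this with $\xi=M_{it}$, for which $\|\xi\|_\infty\le1$. Otherwise put $u=s+\ell\le t-r$. Then $Z_{it}\wt M_{it}^u$ is a function of $W_u,\dots,W_T$, and none of these rounds shares a block with a round in $[1,s]$. Since $H_{js}$ and $Z_{it}$ are $\F_u$-measurable, \eqref{eq:coins} yields
\begin{equation}\label{eq:key}
\Cov(H_{js},H_{it})=\Cov\big(H_{js},\,Z_{it}\,\E[M_{it}\mid\F_u]\big)=\Cov(H_{js},Z_{it}R_{it}^u).
\end{equation}
So we may use \eqref{eq:cs} with $\xi=R_{it}^u$, for which $\|\xi\|_\infty\le\rho^{\,t-s-\ell}$ by Lemma~\ref{lem}.

Each lag $|t-s|$ occurs for at most $2T$ ordered pairs of rounds, and $\sum_{k\ge r}\rho^k\le1/(e^{1/\tm}-1)\le\tm$. Summing over all pairs,
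\[
\Var\Big(\sum_vH_v\Big)\le\sum_{i\sim j}\frac{2}{\sqrt{p_ip_j}}\cdot2T\Big(r+\ell+\sum_{k\ge r}\rho^k\Big)\le4(r+\ell+\tm)\,TN^2Q.
\]

\noindent\textbf{Part II: The noise.}
Assumption~\ref{as:noise} bounds cross moments only from above, so we add the square $(\sum_v|Z_v|\epsilon_v)^2$ to make every coefficient nonnegative:
\[
\E\Big(\sum_vZ_v\epsilon_v\Big)^2
\le\E\sum_{v,v'}\big(Z_vZ_{v'}+|Z_vZ_{v'}|\big)\epsilon_v\epsilon_{v'}
\le2\sigma^2\sum_v\E Z_v^2
\le4\sigma^2\,TN^2Q.
\]
The last step uses \eqref{eq:moments} and $i\sim i$. Adding the two parts and dividing by $N^2T^2$ completes the proof.
\end{proof}

\end{document}
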